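# THE MINIMAX ERROR OF GRADIENT FILTERING ALONG AN ITERATE SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical filters estimate the gradient of a stochastic objective as an optimizer moves. We determine how much they can gain from higher-order models and from sampling away from the iterates. Suppose that the derivatives of orders $2,\dots,p+1$ and the noise variance are bounded by one, that the dimension is $d\ge p+2$, and that the optimizer takes $n\ge1/\delta$ steps of length at most $\delta\le1$. At each step, the filter evaluates one fresh sample at one point within distance $\rho$ of the iterate. Up to constants depending only on $p$, the best time-averaged squared error against the worst iterate sequence is

$$\min\Big\{\min_{1\le q\le p}\big(d^{(q-1)/2}\delta\big)^{\frac{2q}{2q+1}},\ \ \frac{\delta}{\rho}+\delta^{\frac{2p}{2p+1}}\Big\}.$$

In particular, if $d\ge\delta^{-1/3}$ and $\rho\le\delta^{1/3}$, then no quasi-Newton or higher-order model improves on the rate $\delta^{2/3}$ of plain averaging. The lower bound allows unlimited memory and adaptive sampling. Two recursive filters attain it.

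**Key words.** Stochastic Optimization, Statistical Filtering, Minimax Lower Bounds, Quasi-Newton Estimates, Gradient Transport

## 1. Introduction.

An iterative method for the problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E[f(x,W)],\tag{1.1}$$

needs the gradient of $F$ at its iterates, but it sees only samples. If the steps have length at most $\delta$, then old samples remain informative about the current gradient. There are three established ways to use them.

1. In the averaging approach, the old gradient estimate is carried forward unchanged and blended with the new sample. Momentum works this way, and Kalman filters can supply the weights [10, 15]. With a Lipschitz gradient, tuned momentum has squared error of order $\delta^{2/3}$ in every dimension (see the error recursions in [5]). However, it makes no use of further smoothness.

2. In the modeling approach, the old estimate is corrected using higher derivatives. Chen et al. [4] obtain the correction from sampled Hessian–vector products. For a function of one variable on an equidistant grid, the filters of Khasminskii and Liptser [8] and of Goldentayer and Liptser [6] infer the unobserved derivatives and attain the optimal rate $\delta^{2p/(2p+1)}$ at smoothness $p$. However, iterates in $\mathbb R^d$ can keep turning into directions in which nothing has been inferred.

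3. In the transport approach, the gradient is sampled at an extrapolated point [2]. With a Lipschitz Hessian, the analysis of Cutkosky and Mehta [5] gives squared error of order $\delta^{4/5}$ in every dimension. However, the samples are taken at distance of order $\delta^{1/5}$ from the iterate, which is far longer than a step.

Patel [10] filters the objective and gradient along a general convergent sequence. He proves that the variance vanishes under one covariance correction and that the bias vanishes under another. He then asks about other local representations, other filtering schemes and quasi-Newton Hessian estimates.

In this work, we determine the worst-case, time-averaged gradient accuracy that any such extension can reach with one evaluation per sample (Theorem 2.1). A Taylor model with $q$ terms ordinarily has error $r^q$ at resolution $r$. When its coefficients must be learned from the iterates, the effective error becomes $d^{q(q-1)/2}r^q$. Sampling away from the iterates removes this factor, but only once the sampling radius is comparable to $r$.

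Regression on sets of low Minkowski dimension is also related [7, 9]. Those works treat a scalar response and independent covariates, and they obtain the intrinsic exponent with a prefactor that grows with the ambient dimension. Here the response is a gradient, the design is sequential and adaptive, and the bounds match jointly in $d$, $\delta$ and $\rho$.

## 2. Principles of Minimax Filtering.

Fix an integer $p\ge1$. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change between lines, and $\asymp$ denotes equality up to such constants. The norm $\|\cdot\|$ of a multilinear form is its supremum over Euclidean unit vectors. The Frobenius norm is $\|\cdot\|_F$, and a prime denotes transposition.

A *problem* is an instance of (1.1) with $F\in C^{p+1}$ and $\mathbb E[\nabla f(x,W)]=\nabla F(x)$ such that, for all $x$,

$$\max_{2\le j\le p+1}\|\nabla^jF(x)\|\le1,\qquad \operatorname{Var}f(x,W)\le1,\qquad \mathbb E\|\nabla f(x,W)-\nabla F(x)\|^2\le1.\tag{2.1}$$

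Other fixed positive bounds affect only the constants below, because $f$ can be multiplied by a scalar.

Each round $t=0,\dots,n$ has three parts.

1. An iterate $x_t$ is announced. It may depend on all earlier rounds. For $t\ge1$, the step $h_t=x_t-x_{t-1}$ satisfies $\|h_t\|\le\delta$.
2. The filter chooses, possibly at random, a point $\tilde x_t$ with $\|\tilde x_t-x_t\|\le\rho$. It receives $f(\tilde x_t,W_t)$ and $\nabla f(\tilde x_t,W_t)$, where $W_t$ is a fresh copy of $W$.
3. The filter reports an estimate $\hat G_t$.

The case $\rho=0$ is the observation scheme of [10, Section 3.1]. With no restriction on memory or computation, define

$$\mathcal R=\inf_{\text{filters}}\ \sup_{\text{problems, iterates}}\ \frac1n\sum_{t=1}^n\mathbb E\|\hat G_t-\nabla F(x_t)\|^2 .$$

**THEOREM 2.1.** *Let $d\ge p+2$, $0<\delta\le1$, $n\ge1/\delta$ and $0\le\rho\le\infty$. Then, with $\delta/0=\infty$,*

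$$\mathcal R\asymp\min\Big\{\min_{1\le q\le p}\big(d^{(q-1)/2}\delta\big)^{\frac{2q}{2q+1}},\ \ \frac{\delta}{\rho}+\delta^{\frac{2p}{2p+1}}\Big\}.\tag{2.2}$$

*The lower bound holds for a deterministic iterate sequence known in advance, for objectives with $\frac14I\preceq\nabla^2F\preceq\frac34I$, and for Gaussian observations with known joint covariance $I_{d+1}/d$. When $\rho=0$, it also holds if the values $F(x_t)$ are revealed exactly.*

Taking logarithms shows that term $q+1$ of the inner minimum is smaller than term $q$ exactly when $d<\delta^{-1/(q(q+2))}$. For $\rho=0$ and $p\ge3$, the first three regimes are as follows.

| Dimension | Derivatives that it suffices to model | Minimax error |
|---|---|---|
| $d\ge\delta^{-1/3}$ | gradient | $\delta^{2/3}$ |
| $\delta^{-1/8}\le d\le\delta^{-1/3}$ | gradient and Hessian | $d^{2/5}\delta^{4/5}$ |
| $\delta^{-1/15}\le d\le\delta^{-1/8}$ | orders one to three | $d^{6/7}\delta^{6/7}$ |

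The theorem also shows that the long extrapolation in [5] cannot be shortened in this setting. If $p=2$, $d\to\infty$ and $\delta\to0$, then error $O(\delta^{4/5})$ along every sequence requires $\rho$ to be at least of order $\delta^{1/5}$.

*Remark 2.2.* The time average is needed for any gain at $\rho=0$. Let the iterates rest at the origin and then take $s=\lfloor\delta^{-2/3}\rfloor$ final steps of length $\delta$ along the first axis. Take $F_\pm(x)=(\frac12\pm\frac14)\|x\|^2/2$, with independent standard normal noise in the value and the first partial derivative. The two laws of the data have Kullback–Leibler divergence at most $s^3\delta^2/6\le1/6$, while the final gradients differ by $s\delta/2$. Hence, by the two-point method [13], the worst-case error at the last iterate is at least $c\delta^{2/3}$ in every dimension.

For the proof of Theorem 2.1, we express (2.2) through a single length. Define

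$$\omega_q(r)=d^{q(q-1)/2}r^q,\qquad r_\star=\max_{1\le q\le p}\big(\delta d^{-q(q-1)}\big)^{\frac1{2q+1}},\qquad r_\infty=\delta^{\frac1{2p+1}}.$$

Then $\delta^{1/3}\le r_\star\le r_\infty\le1$. Since each $r\,\omega_q(r)^2$ increases with $r$,

$$\min_{q\le p}\omega_q(r)^2\ge\delta/r\quad\text{for }r\ge r_\star,\qquad\text{with equality at }r=r_\star.\tag{2.3}$$

The right side of (2.2) is within a factor of two of $\delta/\bar r$, where

$$\bar r=\max\{r_\star,\min\{\rho,r_\infty\}\}.$$

Section 3 proves $\mathcal R\le C\delta/\bar r$, and Section 4 proves $\mathcal R\ge c\delta/\bar r$.

## 3. The Optimal Filters.

We first construct a Kalman filter that samples at the iterates and has error $C\delta/r_\star$. We then treat sampling near the iterates.

### 3.1. Filtering at the Iterates.

Fix an order $q\le p$ and a resolution $r>0$ with $d^{q-1}r\le1$. For $0\le j<q$, set

$$r_j=d^jr,\qquad \varepsilon_j=r_jr_{j+1}\cdots r_{q-1},$$

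so that $\varepsilon_0=\omega_q(r)$. The $j$th derivative of a gradient component has $d^j$ entries. If one number is learned per distance $r$ traveled, then renewing all these entries takes distance $r_j$. This count motivates the covariance correction below.

#### 3.1.1. The Hidden Markov Model.

Let $X_j(x)$ be $\nabla^{j+1}F(x)$ arranged as a $d^j\times d$ matrix. Stack $X_0,\dots,X_{q-1}$ into an $N\times d$ matrix $X(x)$, where $N=\sum_{j<q}d^j$. If $e$ is the first basis vector of $\mathbb R^N$, then $e'X(x)=\nabla F(x)'$.

For $U=(U_0,\dots,U_{q-1})\in\mathbb R^N$ with $U_j\in(\mathbb R^d)^{\otimes j}$, define the invertible matrix $A(h)$ by

$$(A(h)U)_j=\sum_{k=0}^{q-1-j}\frac1{k!}\,U_{j+k}[h^{\otimes k}].$$

The bracket contracts $k$ indices with $h$, which is a linear map of norm $\|h\|^k$. The states satisfy

$$X(x_t)=A(h_t)X(x_{t-1})+\Delta_t,$$

where $\Delta_t$ is a Taylor remainder. We account for it with the block diagonal correction

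$$T(h)=\operatorname{diag}\Big(r_j\|h\|^{2(q-j)-1}I_{d^j}:\ 0\le j<q\Big).\tag{3.1}$$

For $q=1$, this has the form $c\|h\|I$ proposed in [10].

**LEMMA 3.1.** *If $h_t\ne0$, then $\operatorname{tr}(\Delta_t'T(h_t)^{-1}\Delta_t)\le q\|h_t\|/r$.*

*Proof.* By Taylor's theorem and (2.1), block $j$ of $\Delta_t$ has norm at most $\|h_t\|^{q-j}$ as a multilinear form. Each of its $d^j$ rows therefore has Euclidean norm at most $\|h_t\|^{q-j}$. The block contributes at most $d^j\|h_t\|/r_j=\|h_t\|/r$. ∎

#### 3.1.2. The Statistical Filter.

Let $Y_t=\nabla f(x_t,W_t)$ and $A_t=A(h_t)$. Start from $\hat X_0=eY_0'$ and $P_0=I_N$. For $t\ge1$, set

$$\begin{aligned}
\tilde P_t&=A_tP_{t-1}A_t'+T(h_t),\qquad v_t=e'\tilde P_te,\qquad P_t=(\tilde P_t^{-1}+ee')^{-1},\\
\hat X_t&=A_t\hat X_{t-1}+\frac{\tilde P_te}{1+v_t}\big(Y_t'-e'A_t\hat X_{t-1}\big),\qquad \hat G_t=\hat X_t'e.
\end{aligned}\tag{3.2}$$

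The filter uses neither objective values nor the noise covariance. Unlike the covariance in [10, Proposition 3.3], $P_t$ is only a weight matrix. For $q=2$, (3.2) is a quasi-Newton scheme, since it infers a Hessian from gradients. In that case $A_t-I$ has rank at most one, so a step costs $O(d^2)$ operations by the Sherman–Morrison formula.

#### 3.1.3. Accuracy of the Estimates.

The first result reduces the error to a quantity that depends only on the steps. It uses the quadratic potential familiar from online least squares [3, 14]. The second result bounds that quantity for every sequence.

**PROPOSITION 3.2.** *If $\sum_{t=1}^n\|h_t\|\le\Lambda$ almost surely, then*

$$\sum_{t=1}^n\mathbb E\|\hat G_t-\nabla F(x_t)\|^2\le\frac{q(\Lambda+1)}r+2\,\mathbb E\sum_{t=1}^n\log(1+v_t).$$

*Proof.* Let $E_t=\hat X_t-X(x_t)$ and $\tilde E_t=A_tE_{t-1}-\Delta_t$, and define

$$V_t=\operatorname{tr}(E_t'P_t^{-1}E_t),\qquad \tilde V_t=\operatorname{tr}(\tilde E_t'\tilde P_t^{-1}\tilde E_t).$$

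By (2.1), each row of $E_0$ has mean square at most one. Hence $\mathbb EV_0\le N\le q/r$.

First, suppose $h_t\neq0$. For any vectors $u,b,w$, the Cauchy–Schwarz inequality gives

$$\big(u'(A_tb-w)\big)^2\le(u'\tilde P_tu)\big(b'P_{t-1}^{-1}b+w'T(h_t)^{-1}w\big).$$

Take $b$ and $w$ to be corresponding columns of $E_{t-1}$ and $\Delta_t$, take $u=\tilde P_t^{-1}(A_tb-w)$, and sum over the columns. By Lemma 3.1,

$$\tilde V_t\le V_{t-1}+q\|h_t\|/r.\tag{3.3}$$

If $h_t=0$, then $\tilde V_t=V_{t-1}$ and (3.3) still holds.

Second, let $a=\tilde E_t'e$ and $\xi=Y_t-\nabla F(x_t)$. From (3.2),

$$E_t=\tilde E_t+\frac{\tilde P_te(\xi-a)'}{1+v_t},\qquad P_t^{-1}E_t=\tilde P_t^{-1}\tilde E_t+e\xi'.$$

Consequently,

$$V_t=\tilde V_t+\frac{2a'\xi+v_t\|\xi\|^2-\|a\|^2}{1+v_t},\qquad \hat G_t-\nabla F(x_t)=\frac{a+v_t\xi}{1+v_t}.$$

Condition on the earlier rounds and on $x_t$. Then $a$ and $v_t$ are fixed, and $\xi$ has mean zero and mean square at most one. The conditional mean of $V_t+\|\hat G_t-\nabla F(x_t)\|^2$ is therefore at most

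$$\tilde V_t+\frac{2v_t}{1+v_t}\le\tilde V_t+2\log(1+v_t).$$

Finally, apply (3.3), take expectations and sum over $t$. ∎

**PROPOSITION 3.3.** *For any fixed steps with $\sum_{t=1}^n\|h_t\|\le\Lambda$,*

$$\sum_{t=1}^n\log(1+v_t)\le C\Big(n\varepsilon_0^2+\frac{\Lambda+1}r\Big).$$

*Proof.* First, introduce an auxiliary Gaussian model in which all noises are independent:

$$U(0)\sim\mathcal N(0,I_N),\qquad U(t)=A_tU(t-1)+\zeta(t),\qquad\zeta(t)\sim\mathcal N(0,T(h_t)).$$

For $1\le t\le n$, observe $y_t=U_0(t)+\mathcal N(0,1)$. The matrices in (3.2) are the Kalman covariances of this model. Thus $1+v_t$ is the variance of $y_t$ given $y_1,\dots,y_{t-1}$, and

$$\sum_{t=1}^n\log(1+v_t)=\log\det\operatorname{Cov}(y_1,\dots,y_n).\tag{3.4}$$

Second, we add observations. For each $j<q$, call $0$ a *$j$-time*. The next $j$-time is the first time at which the distance traveled since the preceding $j$-time is at least $r_j$. At each $j$-time $t$, observe

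$$o_{j,t}=U_j(t)/\varepsilon_j+\mathcal N(0,I_{d^j}).$$

Given $y_1,\dots,y_n$, the added observations have covariance at least the identity. Hence (3.4) is at most the log-determinant of the covariance of all the observations.

Order the observations by time, with each $o_{j,t}$ before $y_t$. The larger log-determinant is the sum of the log-determinants of the successive conditional covariances. Each conditional covariance is at most the error covariance of any linear predictor based on the earlier observations.

Third, we construct such predictors. Let $\bar U^-(0)=0$ and $\bar U^-(t)=A_t\bar U(t-1)$. Set $\bar U_j(t)=\varepsilon_jo_{j,t}$ at $j$-times, and $\bar U_j(t)=\bar U_j^-(t)$ otherwise. Write $Z=\bar U-U$ and $Z^-=\bar U^--U$. For a centered random vector $S$, let $|S|=\|\operatorname{Cov}S\|^{1/2}$, which satisfies the triangle inequality. We claim that

$$|Z_j(t)|\le C\varepsilon_j\qquad\text{for all }j\text{ and }t.\tag{3.5}$$

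We use downward induction on $j$. At a $j$-time, $|Z_j(t)|=\varepsilon_j$. For any $t\ge1$, let $t_0<t$ be the latest earlier $j$-time, and let $\ell=\sum_{t_0<u\le t}\|h_u\|$. Then

$$Z_j^-(t)=Z_j(t_0)+\sum_{t_0<u\le t}\Big(\sum_{k=1}^{q-1-j}\frac{Z_{j+k}(u-1)[h_u^{\otimes k}]}{k!}-\zeta_j(u)\Big).$$

The inner sum is empty when $j=q-1$. By the induction hypothesis and the independence of the $\zeta(u)$,

$$|Z_j^-(t)|\le\varepsilon_j+C\sum_{k=1}^{q-1-j}\varepsilon_{j+k}\ell^k+\big(r_j\ell^{2(q-j)-1}\big)^{1/2}\le C\varepsilon_j(1+\ell/r_j)^q.\tag{3.6}$$

The last inequality uses $\varepsilon_{j+k}r_j^k\le\varepsilon_j$ and $r_j^{q-j}\le\varepsilon_j$. If $t$ is not a $j$-time, then $\ell<r_j$ and $Z_j(t)=Z_j^-(t)$. This proves (3.5).

Finally, we sum the contributions to the log-determinant.

- By (3.5), each $y_t$ contributes at most $\log(1+C\varepsilon_0^2)\le C\varepsilon_0^2$.
- At a positive $j$-time we have $\ell\ge r_j$. By (3.6), $o_{j,t}$ contributes at most $d^j\log(1+C(1+\ell/r_j)^{2q})\le Cd^j\ell/r_j=C\ell/r$. For each $j$, these lengths $\ell$ sum to at most $\Lambda$.
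- Since $r_j\le1$, the observation $o_{j,0}$ contributes at most $d^j\log(1+\varepsilon_j^{-2})\le(r_j/r)\log(1+r_j^{-2q})\le C/r$.

Adding these bounds gives the result. ∎

**THEOREM 3.4.** *Under (2.1), let $q\le p$ and $d^{q-1}r\le1$. If the iterates have total length at most $\Lambda$ almost surely, then the filter (3.2) satisfies*

$$\frac1n\sum_{t=1}^n\mathbb E\|\hat G_t-\nabla F(x_t)\|^2\le C\Big(\omega_q(r)^2+\frac{\Lambda+1}{nr}\Big).$$

*In particular, $\mathcal R\le C\delta/r_\star$ in the setting of Theorem 2.1.*

*Proof.* The first statement combines Propositions 3.2 and 3.3. For the second, take $\Lambda=n\delta\ge1$ and $r=r_\star$, and let $q\le p$ be the largest order with $d^{q-1}r\le1$. Since $\omega_{k+1}(r)/\omega_k(r)=d^kr$, this order minimizes $\omega_q(r)$. Hence $\omega_q(r)^2=\delta/r$ by (2.3). ∎

### 3.2. Filtering near the Iterates.

The remaining upper bound combines two known ideas: gradient transport [2, 5] and randomized high-order differences in the manner of Polyak and Tsybakov [11].

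**THEOREM 3.5.** *In the setting of Theorem 2.1, let $\rho>0$ and $r=\min\{\rho,r_\infty\}$. Then $\mathcal R\le C\delta/r$.*

*Proof.* Let $\kappa\ge1$ be a large constant depending only on $p$. If $r/\delta<\kappa$, it suffices to report the sampled gradient at $x_t$. Otherwise, define $\alpha_t$ by

$$1/\alpha_t=\min\{r/\delta,\ \kappa+t/4\},$$

and start from $\hat G_0=\nabla f(x_0,W_0)$.

First, we define the update. Let $L_1,\dots,L_p$ be the Lagrange polynomials for the nodes $u_i=i/p$. In round $t$, write $\alpha=\alpha_t$ and set

$$\beta_i=L_i(0)-(1-\alpha)L_i(-\alpha).$$

Then $|\beta_i|\le C\alpha$ and $\sum_i\beta_i=\alpha$. Moreover, every polynomial $\varphi$ of degree less than $p$ satisfies

$$\sum_i\beta_i\varphi(u_i)=\varphi(0)-(1-\alpha)\varphi(-\alpha).\tag{3.7}$$

Draw $i$ uniformly from $\{1,\dots,p\}$. Sample at $\tilde x_t=x_t+u_ih_t/\alpha$, which is within $r$ of $x_t$, and report

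$$\hat G_t=\hat G_{t-1}+p\beta_i\big(\nabla f(\tilde x_t,W_t)-\hat G_{t-1}\big).$$

Second, let $\varphi(u)=\nabla F(x_t+uh_t/\alpha)$, so that $\varphi(-\alpha)=\nabla F(x_{t-1})$. This function differs from its Taylor polynomial of degree $p-1$ at zero by at most $r^p|u|^p$. It therefore satisfies (3.7) up to an error of norm at most $C\alpha r^p$.

Let $D_t=\hat G_t-\nabla F(x_t)$, and condition on the earlier rounds and on $x_t$. The mean of $D_t$ is within $C\alpha r^p$ of $(1-\alpha)D_{t-1}$. Its total variance is at most $C\alpha^2(1+\|D_{t-1}\|^2)$, because $\|\varphi(u_i)-\varphi(-\alpha)\|\le2$. Also, $r^{2p}\le\delta/r\le\alpha\le1/\kappa$. By convexity of the squared norm, for large $\kappa$ the quantity $M_t=\mathbb E\|D_t\|^2$ satisfies

$$M_t\le(1-\alpha_t/2)M_{t-1}+C_1\alpha_t^2,$$

where $C_1$ depends only on $p$.

Finally, $1/\alpha_t-1/\alpha_{t-1}\le1/4$ implies $(1-\alpha_t/2)\alpha_{t-1}\le(1-\alpha_t/4)\alpha_t$. By induction, $M_t\le\max\{\kappa,4C_1\}\,\alpha_t$. The average error is thus at most $C(\delta/r+\log(1+n)/n)$. Since $n\ge1/\delta$ and $r\le r_\infty$, we have $\log(1+n)/n\le\delta\log(1+1/\delta)\le C\delta/r$. ∎

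## 4. A Worst-Case Iterate Sequence.

We now prove the lower bound. The iterates will run like an odometer with about $d$ positions per wheel. Each wheel is about $d$ times larger than the previous one and turns about $d$ times less often, so all wheels consume about the same path length. The objective is multilinear in the wheels, so each reading exposes new coefficients, multiplied by the product of the wheel sizes.

### 4.1. The Iterates.

Set

$$r=\bar r,\qquad s=\lfloor r/\delta\rfloor,\qquad m=\lfloor(d-1)/(p+1)\rfloor.$$

Then $1\le s\le n$, $r/\delta\le2s$ and $1\le m\le d\le Cm$. There are two cases.

*Case I: $\rho\le r_\infty$.* Here $r\ge\max\{\rho,r_\star\}$. Let $q\le p$ be the largest positive integer with $m^{q-1}r\le1$, and set $\lambda_j=m^{j-1}r$ for $1\le j\le q$. Set $k=1$ if $q=p$, and $k=\lfloor1/\lambda_q\rfloor$ otherwise. In both situations, $1\le k\le m$. Let $B=km^{q-1}$.

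*Case II: $\rho>r_\infty$.* Here $r=r_\infty$. Set $q=0$ and $B=1$, so that there are no wheels.

In both cases, let $R=Br$ and $\Pi=\lambda_1\cdots\lambda_q$, where an empty product is one. Then $r\le R\le1$ and $r\le\lambda_j\le R$. We will need

$$R^{q+1-j}\le C\,\Pi\sqrt s\qquad(2\le j\le p+1).\tag{4.1}$$

In Case I, the left side is at most $2^p$, because either $q=p$ or $R\ge1/2$. Moreover, $\Pi^2s\ge c\,\omega_q(r)^2r/\delta\ge c$ by (2.3). In Case II, the left side is at most $r^{-p}=(r/\delta)^{1/2}\le\sqrt{2s}$. This proves (4.1).

Split the coordinates as $(\tau,y_1,\dots,y_q,z)$, where $\tau\in\mathbb R$, $y_j\in\mathbb R^m$ for $j<q$, $y_q\in\mathbb R^k$ and $z\in\mathbb R^m$. Any leftover coordinates are zero along the iterates. Write each integer $i\ge0$ in mixed radix as

$$i=i_1+mi_2+\dots+m^{q-1}i_q+Bb,\qquad 0\le i_j<m,\quad 0\le i_q<k.$$

In Case II, this reads $i=b$. We call $b$ the *block* of $i$. With basis vectors indexed from zero, define the *site*

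$$\xi_i=\big(2(p+2)Rb,\ \lambda_1e_{i_1},\ \dots,\ \lambda_qe_{i_q},\ 0\big).$$

The sequence starts at $\xi_0$ and rests there for $s$ rounds. It then moves straight to $\xi_1$ in $\lceil\|\xi_1-\xi_0\|/\delta\rceil$ equal steps, rests for $s$ rounds, and continues in this way.

**LEMMA 4.1.** *By round $n$, the sequence has completed its rests at $J\ge cn/s$ sites. Every iterate has $z=0$ and $\|y_j\|\le\lambda_j$.*

*Proof.* Among the first $K$ sites, digit $j$ changes at most $(K-1)/m^{j-1}$ times, and each change moves $y_j$ by $\sqrt2\,m^{j-1}r$. The block changes at most $(K-1)/B$ times, and each change moves $\tau$ by $2(p+2)Br$. The total distance is therefore at most $C(K-1)r$. Including rounding, the $K$th rest ends by round $s+C(K-1)s$. Since $s\le n$, the first claim follows. The second holds because every iterate is a convex combination of sites. ∎

### 4.2. The Objectives.

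Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,p+1]$ and zero on $[p+2,\infty)$. Let $\mu_b$ be the point with $\tau=2(p+2)Rb$ and all other coordinates zero, and put

$$\chi_b^R(x)=\chi_0\big(\|x-\mu_b\|^2/R^2\big).$$

These cutoffs have disjoint supports, and $\chi^R_b=1$ near each site of block $b$. We keep only the blocks that contain one of the first $J$ sites.

For a site $i$ in such a block $b$, and for $0\le l<m$, define

$$\psi_{i,l}(x)=\chi_b^R(x)\,(y_1)_{i_1}\cdots(y_q)_{i_q}\,z_l.$$

For signs $\theta=(\theta_{i,l})$, let

$$F_\theta(x)=\frac{\|x\|^2}4+a\sum_{i,l}\theta_{i,l}\psi_{i,l}(x),\qquad a=\frac{c_0}{\Pi\sqrt{ms}},\tag{4.2}$$

where $c_0>0$ is a small constant to be chosen. The constants $C$ below do not depend on $c_0$. By construction,

$$\frac{\partial F_\theta}{\partial z_l}(\xi_i)=a\Pi\,\theta_{i,l}.\tag{4.3}$$

For the samples, let $W$ consist of $2d$ independent standard normal variables. Writing $x^{(u)}$ for the $u$th coordinate of $x$, set

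$$f(x,W)=F_\theta(x)+\frac1d\sum_{u=1}^d\Big(W_{u,1}\cos(\sqrt d\,x^{(u)})+W_{u,2}\sin(\sqrt d\,x^{(u)})\Big).$$

At every point, $(f,\nabla f)$ is Gaussian with mean $(F_\theta,\nabla F_\theta)$ and covariance $I_{d+1}/d$.

The signs in block $b$ form a tensor $\Theta_b$ of order $q+1$ whose sides have length at most $m$. The next result includes the standard net bound for random tensors (cf. [12]).

**LEMMA 4.2.** *There is a constant $C_2$, depending only on $p$, such that at least three quarters of these sign tensors have norm at most $C_2\sqrt m$. Call $\theta$ admissible if every $\Theta_b$ satisfies this bound. For small enough $c_0$, every admissible $\theta$ satisfies (2.1) and $\frac14I\preceq\nabla^2F_\theta\preceq\frac34I$.*

*Proof.* First, each of the $q+1$ unit spheres has a $1/(2q+2)$-net with at most $(4q+5)^m$ points. The norm of a tensor is at most twice its largest absolute value on the product of the nets. At fixed unit vectors, a uniformly random sign tensor exceeds $u$ in absolute value with probability at most $2e^{-u^2/2}$, by Hoeffding's inequality. A union bound gives the first claim.

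Second, block $b$ contributes $aR^{q+1}H_b((x-\mu_b)/R)$ to (4.2), where

$$H_b(x)=\chi_0(\|x\|^2)\,\Theta_b[y_1,\dots,y_q,z].$$

On the ball $\|x\|^2\le p+2$, the derivatives of $\chi_0(\|x\|^2)$ through order $p+1$ have norm at most $C$, independently of $d$. Those of the multilinear factor have norm at most $C\|\Theta_b\|$. By the product rule and (4.1), for $2\le j\le p+1$ the $j$th derivative of the contribution has norm at most

$$Ca\sqrt m\,R^{q+1-j}\le Cc_0.$$

The supports are disjoint, so it suffices to take $Cc_0\le1/4$. ∎

### 4.3. The Error of an Arbitrary Filter.

The following bound holds at every permitted sampling point, which lets us handle adaptive sampling.

**LEMMA 4.3.** *If $x$ is within distance $\rho$ of an iterate, then*

$$\sum_{i,l}\big(\psi_{i,l}(x)^2+\|\nabla\psi_{i,l}(x)\|^2\big)\le Cm\Pi^2.$$

*Proof.* We may assume that $x$ is in the support of one cutoff, whose gradient has norm at most $C/R\le C/r$. In Case I, Lemma 4.1 and $\rho\le r\le\lambda_j$ give $\|y_j\|\le2\lambda_j$ and $\|z\|\le r$. In Case II, the support condition gives $\|z\|\le Cr$.

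Write $Q_{i,l}=(y_1)_{i_1}\cdots(y_q)_{i_q}z_l$. Summing over the block,

$$\sum_{i,l}Q_{i,l}^2=\|z\|^2\prod_j\|y_j\|^2\le Cr^2\Pi^2,$$

$$\sum_{i,l}\|\nabla Q_{i,l}\|^2\le m\prod_j\|y_j\|^2+m\|z\|^2\sum_j\prod_{u\ne j}\|y_u\|^2\le Cm\Pi^2.$$

The product rule completes the proof. ∎

We finish with Assouad's method [13]. As in Arias-Castro, Candès and Davenport [1], we sum the divergences over all signs before bounding them.

**THEOREM 4.4.** *In the setting of Theorem 2.1, for every filter there is an admissible $\theta$ such that, along the sequence of Section 4.1,*

$$\frac1n\sum_{t=1}^n\mathbb E\|\hat G_t-\nabla F_\theta(x_t)\|^2\ge c\,\frac{\delta}{\bar r}.$$

*This remains true if all estimates are reported after round $n$.*

*Proof.* Let $\nu=(i,l)$ range over the $Jm$ indices with $i<J$. Let $\theta^\nu$ be $\theta$ with sign $\nu$ reversed. Let $\mathbb P_\theta$ be the law of the whole interaction, including the filter's randomness. This law is defined for every $\theta$, admissible or not.

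First, the rule for choosing $\tilde x_t$ from the past is the same under all signs. The chain rule for Kullback–Leibler divergence and Lemma 4.3 therefore give

$$\sum_\nu\operatorname{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^\nu})=2da^2\sum_{t=0}^n\mathbb E_\theta\sum_\nu\big(\psi_\nu(\tilde x_t)^2+\|\nabla\psi_\nu(\tilde x_t)\|^2\big)\le Cc_0^2\,\frac{nd}s.$$

By Lemma 4.1 and $d\le Cm$, this is at most $Cc_0^2Jm$. By Pinsker's and Jensen's inequalities, we can fix $c_0$, depending only on $p$, so that Lemma 4.2 applies and

$$\frac1{Jm}\sum_\nu\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta^\nu})\le\frac14\qquad\text{for every }\theta.\tag{4.4}$$

Second, let $\hat\theta_{i,l}$ be the sign of the average $z_l$-component of $\hat G_t$ over the $s$ rounds of rest at $\xi_i$, with ties broken arbitrarily. If $\hat\theta_{i,l}\ne\theta_{i,l}$, then (4.3) shows that the squared errors in this component over these rounds sum to at least $sa^2\Pi^2=c_0^2/m$. Thus

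$$\sum_{t=1}^n\mathbb E_\theta\|\hat G_t-\nabla F_\theta(x_t)\|^2\ge\frac{c_0^2}m\sum_\nu\mathbb P_\theta(\hat\theta_\nu\ne\theta_\nu).\tag{4.5}$$

Third, let $\pi$ be the uniform distribution on admissible $\theta$. Let $\mathcal A_\nu$ be the set on which both $\theta$ and $\theta^\nu$ are admissible. The blocks are independent under $\pi$, and reversing a sign affects only one block. By Lemma 4.2, at least half of all tensors for that block satisfy the norm bound both before and after the reversal. Hence $\pi(\mathcal A_\nu)\ge1/2$.

The reversal maps $\mathcal A_\nu$ to itself and preserves $\pi$ there. Pairing $\theta$ with $\theta^\nu$ gives

$$\int\mathbb P_\theta(\hat\theta_\nu\ne\theta_\nu)\,d\pi\ge\frac12\int_{\mathcal A_\nu}\big(1-\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta^\nu})\big)\,d\pi\ge\frac14-\frac12\int\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta^\nu})\,d\pi.$$

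Finally, sum over $\nu$ and use (4.4). The $\pi$-average of the right side of (4.5) is at least $c_0^2J/8\ge cn/s\ge cn\delta/\bar r$. Some admissible $\theta$ attains at least this average. ∎

*Proof of Theorem 2.1.* Theorems 3.4 and 3.5 give $\mathcal R\le C\delta/\bar r$. Lemma 4.2 and Theorem 4.4 give the matching lower bound with the stated sequence, curvature and noise. Every iterate has $z=0$, so $F_\theta(x_t)=\|x_t\|^2/4$ for all $\theta$. Revealing these values therefore gives no information about the signs. ∎

## 5. Conclusions.

We determined the minimax time-averaged error of gradient filtering jointly in the step length, the dimension and the sampling radius, with constants that depend only on the smoothness order. For the observation scheme of [10, Section 3.1], a Kalman filter with the graded correction (3.1) is optimal. A quasi-Newton Hessian state improves the worst-case rate when the Hessian is Lipschitz and $d$ is of smaller order than $\delta^{-1/3}$. Beyond that dimension, no change of model or filter improves the rate unless the samples are moved away from the iterates by more than order $\delta^{1/3}$.

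Two restrictions remain. First, the lower bound concerns the worst iterate sequence. A particular optimizer may produce easier sequences, so (2.2) is not a lower bound on the cost of solving (1.1). Second, each sample is evaluated once, at a point chosen before the sample is drawn. The inner solver of [10, Section 3.2] can evaluate one sample at several trial points, and we have not determined the minimax error under that reuse.
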